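# On the local convergence rate of encoded quantum gate generation by iterative Lyapunov-based methods

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how much the Reference Input Generation Algorithm (RIGA) of Pereira da Silva and Rouchon can be accelerated, for small errors, by changing its Lyapunov function, gain or window. An encoded gate of dimension $\bar n$ in a closed system of dimension $n$ has $d=\bar n(2n-\bar n)$ real parameters. Let the control Hamiltonians span a space of dimension $r<d$, and let $\Theta$ be the time integral of the spectral width of the reference Hamiltonian. The convergence theory of RIGA uses a contraction factor $\lambda$ common to all initial conditions of the reference trajectory. It is shown that such a factor obeys $\arccos\sqrt\lambda\le r\Theta/(d-r)$ for every time-independent $C^2$ Lyapunov function and every time-dependent gain. A companion bound holds for the asymptotic rate, on average over the initial condition. With pulsed inputs and gains, a qubit attains the first bound in the limit, and a family of full gates of growing dimension attains both up to constants. The obstruction disappears if the Lyapunov function may depend on the reference. If the Gramian of the linearized error system is positive definite, then every $\lambda\in(0,1)$ is the exact local contraction factor of some smooth Lyapunov function, however short the horizon.

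## 1 Introduction

Control pulses for quantum gates are usually computed by iterative methods, such as GRAPE [3], the Krotov method [4] and RIGA [1, 2]. Each step of RIGA tracks a reference trajectory with a Lyapunov feedback, and the closed loop input becomes the next reference input. In [1], a new Lyapunov function extends the algorithm from full gates to encoded gates.

The model is the closed quantum system
$$\dot X=\Big(S_0+\sum_{k=1}^m u_k(t)S_k\Big)X,\qquad S_k=-\imath H_k\in\mathfrak u(n),\quad X\in \mathrm U(n).\tag{1}$$
Given $n\times\bar n$ matrices $E,F$ with orthonormal columns, one seeks an input on $[0,T_f]$ that steers $X(0)=I$ to a propagator with $X(T_f)E=e^{\imath\phi}F$.

For a controllable system and a generic reference input, [1, Theorem 5] gives a factor $\lambda<1$ by which one step contracts the Lyapunov function. This factor is common to all initial conditions of the reference. Exponential convergence for large $T_f$ is deduced in [1, Theorems 6 and 7]. No value of $\lambda$ is given, and the Lyapunov function is singled out as the main design choice. This suggests the following problem.

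**Problem 1.** Fix the system, the horizon and the reference input. How small can $\lambda$ be made by choosing the Lyapunov function, the gain and the window?

The answer depends on whether the Lyapunov function is adapted to the reference trajectory. If one $C^2$ function must serve all initial conditions of the reference, Theorem 1 gives a lower bound on $\lambda$ that does not depend on the function or on the gain. For the chain of ten qubits of [1], it gives $\lambda\ge1-4.5\cdot10^{-5}$ for every seed. Theorem 2 shows that the constant of this bound is optimal, and that its dependence on the dimension is optimal for full gates. If the function may be adapted to one reference with positive definite Gramian, Theorem 3 shows that the local factor can take any value in $(0,1)$.

After linearization, a step of RIGA is a degenerate gradient flow. The decay of such flows has been studied since Sondhi and Mitra [5]. Chitour, Mason and Prandi [6] found, in fixed dimension, the order of the worst decay rate under persistent excitation. Oswald [7] found the worst case of the discrete analogue, successive over-relaxation, with optimized gain. The last two works fix the metric and construct a slow signal. Here the system and the input are given, and the metric is arbitrary. Information-theoretic bounds [8] also compare dimension with time and bandwidth, but they concern reachable sets and not contraction rates. To my knowledge, neither Theorem 1 nor Theorem 3 has appeared before.

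Several classical ideas are used. Lemma 1(a) is a dissipative form of the Mandelstam–Tamm argument [9] and of the triangle inequality for principal angles [10]. Lemma 2 is a Grassmannian version of Spijker's lemma [11, 12], proved with Potapov's factors [13]. Proposition 2 is in the spirit of topological proofs for inverse eigenvalue problems [14].

Section 2 recalls RIGA and states the lower bounds. Section 3 treats examples, including those that attain the bounds. Section 4 considers adapted Lyapunov functions, and Section 5 concludes. The proofs are in the Appendices.

## 2 A speed limit for RIGA

The symbols $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_1$ denote the Euclidean (Frobenius), operator and trace norms. Singular values are written $s_1\ge s_2\ge\cdots$. The spectral width $\operatorname{spr}(H)$ of a Hermitian matrix is its largest eigenvalue minus its smallest. Integrals $\int dR$ refer to the Haar probability measure of $\mathrm U(n)$.

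### 2.1 The reference and the error systems

Let $\bar u:[0,T_f]\to\mathbb R^m$ be continuous, and let $X_{\bar u}$ be the solution of (1) with this input and $X_{\bar u}(0)=I$. The reference trajectory with initial condition $R\in\mathrm U(n)$ is $\bar X(t)=X_{\bar u}(t)R$. Put $\tilde S_k=\bar X^\dagger S_k\bar X$ and $\tilde u=u-\bar u$. The error $Y=\bar X^\dagger XE$ lies in the Stiefel manifold
$$\mathcal M=\{Y\in\mathbb C^{n\times\bar n}:Y^\dagger Y=I\},\qquad d=\dim\mathcal M=\bar n(2n-\bar n).$$

**Definition 1.** A *Lyapunov function* is a $C^2$ function $\mathcal V$ on a neighborhood of $E$ in $\mathcal M$ that vanishes at $E$ and is positive elsewhere. A *gain* is a continuous function $K:[0,T_f]\to[0,\infty)$.

A gain thus includes the window. Two Lyapunov functions are used in [1]. One is the *partial trace* $|Y-E|^2$. The other, for $\bar n=n$ and $E=I$, is the *Cayley function* $|(Y-I)(Y+I)^{-1}|^2$.

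### 2.2 The closed loop system and RIGA

The closed loop system is
$$\dot Y=\sum_{k=1}^m\tilde u_k\tilde S_k(t)Y,\qquad \tilde u_k=-K(t)\,\nabla_Y\mathcal V\cdot(\tilde S_k(t)Y).\tag{2}$$
Along its solutions $\dot{\mathcal V}\le0$ and $\sum_k\tilde u_k^2=-K\dot{\mathcal V}$. In this paper RIGA means the continuous-time algorithm with a fixed goal matrix [1, Section 2.3]:

- ♯1. Choose a seed $\bar u^0$ and a unitary $X_{goal}$ with $X_{goal}E=e^{\imath\phi}F$.
- ♯2. In step $\ell\ge1$, let $\bar X$ be the trajectory with input $\bar u^{\ell-1}$ that ends at $X_{goal}$.
- ♯3. Solve (2) from $Y(0)=\bar X(0)^\dagger E$ and set $\bar u^\ell=\bar u^{\ell-1}+\tilde u$.

The error $Y^\ell=X_{goal}^\dagger X_{\bar u^\ell}(T_f)E$ at the end of step $\ell$ is also the initial error of step $\ell+1$.

### 2.3 The contraction factor and the asymptotic rate

**Definition 2.** Let $\varphi_R$ be the map $Y(0)\mapsto Y(T_f)$ defined by (2) near its fixed point $E$. The *local contraction factor* is
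$$\lambda(R)=\limsup_{Y\to E}\frac{\mathcal V(\varphi_R(Y))}{\mathcal V(Y)}.$$
The *asymptotic rate* $\rho(R)$ is the spectral radius of $D\varphi_R(E)$.

A reference is $\lambda$-attractive in the sense of [1] if $\mathcal V\circ\varphi_R\le\lambda\mathcal V$ on a ball around $E$. This implies $\lambda\ge\lambda(R)$, whatever the radius.

Identify $T_E\mathcal M$ with $\mathbb R^d$ by any linear isomorphism. Let $Q\succeq0$ be the Hessian of $\mathcal V$ at $E$, and let $g_k(t)\in\mathbb R^d$ represent $\tilde S_k(t)E$. Put $B(t)=K(t)\sum_kg_k(t)g_k(t)^\top$ and consider
$$\dot\Psi=-Q^{1/2}B(t)Q^{1/2}\Psi,\qquad\Psi(0)=I.\tag{3}$$

**Proposition 1.** One has $\lambda(R)=\|\Psi(T_f)\|^2$, and $\rho(R)$ is the spectral radius of $\Psi(T_f)$. In particular $0<\rho(R)^2\le\lambda(R)\le1$.

**Proof.** See Appendix A. □

### 2.4 The lower bounds

**Theorem 1.** Let $\mathfrak L\subset\mathfrak u(n)$ be a real subspace of dimension $r$, with $1\le r<d$, that contains $S_1,\dots,S_m$. Let
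$$\Theta=\int_0^{T_f}\operatorname{spr}\Big(H_0+\sum_k\bar u_k(t)H_k\Big)dt.$$
If $\mathfrak L$ is a Lie subalgebra, one may take instead $\Theta=T_f\operatorname{spr}(H_0)$. For every Lyapunov function and every gain, both independent of $R$, the following hold.

(a) One has
$$\int\arccos\sqrt{\lambda(R)}\;dR\le\frac{r\Theta}{d-r}.$$
Hence, if the reference is $\lambda$-attractive for all $R$ and $r\Theta/(d-r)\le\pi/2$, then
$$\lambda\ge\cos^2\frac{r\Theta}{d-r}.\tag{4}$$

(b) There is an absolute constant $C$ such that
$$\int\sqrt{1-\rho(R)}\;dR\le C\,\frac{r(1+\Theta)}{d}.$$

**Proof.** See Appendix B. □

The Hessian $Q$ may be arbitrarily large and arbitrarily ill-conditioned. When $\mathfrak L$ is a Lie algebra, the bounds are also independent of the reference input.

**Remark 1.** The substitution $Y'=RY$ turns (2) into the closed loop for the code $RE$, the reference $X_{\bar u}$ and the function $\mathcal V(R^\dagger Y')$. Averaging over $R$ therefore amounts to choosing the code at random. For $\bar n=n$ and $E=I$, both functions of [1] are invariant under conjugation. Then $\lambda(R)$ and $\rho(R)$ are constant, and no average is needed.

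**Corollary 1.** In Theorem 1, assume $Q\succ0$. The following holds for a set of $R$ of measure at least $1/2$. Run RIGA from the seed $\bar u$, with the code $RE$ and the function $\mathcal V(R^\dagger\,\cdot\,)$. If $\ell$ steps halve the Lyapunov function for every goal matrix in some neighborhood of $X_{\bar u}(T_f)$, then
$$\ell\ge\frac1{16C^2}\Big(\frac{d}{r(1+\Theta)}\Big)^2.$$
For $\bar n=n$, $E=I$ and the functions of [1], this holds for every $R$.

**Proof.** See Appendix B. □

## 3 Examples

### 3.1 $N$ coupled qubits

The chain of [1, Section 3.3] has drift $H_0=J_0\sum_{s<N}\sigma_z^{(s)}\sigma_z^{(s+1)}$, two local controls per qubit and a phase control. Its parameters are $J_0=2\pi\cdot100$ MHz and $T_f=2N$ ns. The controls generate a Lie algebra of dimension $r=3N+1$. Moreover $d=4^N$ and $\Theta=0.8\pi N(N-1)$.

For $N=10$ one finds $r\Theta/(d-r)<0.0067$. Any version of [1, Theorem 5] for this example, with any seed and any Lyapunov function and gain as in Definition 1, must therefore have
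$$\lambda\ge1-4.5\cdot10^{-5}.$$
With the functions of [1], Corollary 1 shows that halving the Lyapunov function for all nearby goals takes at least a constant times $16^N/N^6$ steps.

In [1], one gate on ten qubits reaches infidelity $10^{-3}$ in 229 steps. There is no contradiction, since the bounds concern the worst direction of the error. They do show that no uniform contraction factor can explain that performance.

### 3.2 Systems that attain the bounds

In the next theorem $\mathcal V$ is the partial trace, $\mathfrak L$ is the abelian span of $S_1,\dots,S_m$, and $\Theta=T_f\operatorname{spr}(H_0)$. In parts (b) and (c), one takes $\bar n=n$, $E=I$, $m=n$ and $H_k=|k\rangle\langle k|$. There $r=n$ and $d=n^2$.

**Theorem 2.** Let $\varepsilon>0$. In each case below there are a continuous reference input and a gain for which the stated inequality holds for all $R$.

(a) Let $n=2$, $\bar n=m=1$, $H_0=\operatorname{diag}(1,0)$, $H_1=\sigma_x$ and $0<T_f\le\pi$. Then $\lambda(R)\le\cos^2(T_f/2)+\varepsilon$.

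(b) Let $n$ be an odd prime and $T_f=n\pi/2$. Let $H_0$ have its spectrum in $\{0,1,2,3\}$, with $e^{-\imath\pi H_0/2}$ equal to the unitary discrete Fourier transform. Then $\lambda(R)\le\varepsilon$.

(c) Let $n=2^N$ and $0<T_f\le1/4$. Let $2H_0$ be the tensor product of $N$ Hadamard gates. Then $1-\lambda(R)\ge c\,(T_f/n)^2$, where $c>0$ is an absolute constant.

**Proof.** See Appendix C. □

In (a), $r\Theta/(d-r)=T_f/2$, so (4) is attained in the limit over its whole range. In (b), inequality (4) keeps $\lambda$ away from zero for $\Theta<(n-1)\pi/2$, while the example has $\Theta\le3n\pi/2$. In (c), the order of $1-\lambda$ matches (4). Since $1-\rho\ge(1-\lambda)/2$, the choice $T_f=1/4$ in (c) also matches Theorem 1(b) up to an absolute constant.

## 4 A refinement of RIGA: adapted Lyapunov functions

Now fix one reference trajectory and one gain. Call the reference *regular* if the Gramian $G=\int_0^{T_f}B(t)dt$ is positive definite. A reference that is $\lambda$-attractive for the partial trace, with $\lambda<1$, is regular. Indeed, in that case $Q\succ0$, and $Gv=0$ implies that $\Psi$ fixes $Q^{-1/2}v$.

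Liouville's formula gives $\det\Psi(T_f)=e^{-\operatorname{tr}(QG)}$, and hence
$$\lambda(R)\ge\exp\big(-2\operatorname{tr}(QG)/d\big).\tag{5}$$
For a regular reference this bound is attained at every positive value of $\operatorname{tr}(QG)$.

**Proposition 2.** Let $B(t)\succeq0$ be any continuous $d\times d$ matrix function with $\int_0^{T_f}B\,dt\succ0$. For every $\lambda\in(0,1)$ there is a constant matrix $Q\succ0$ such that the solution of (3) satisfies $\Psi(T_f)^\top\Psi(T_f)=\lambda I$.

Call $\mathcal V$ a *modified partial trace* if it is a smooth Lyapunov function on $\mathcal M$ that has the same critical points as the partial trace and equals it outside a small ball around $E$. In the next theorem this ball can be taken as small as desired.

**Theorem 3.** Fix $T_f>0$, a gain and $\lambda\in(0,1)$.

(a) For every regular reference there is a modified partial trace such that $\mathcal V(\varphi_R(Y))/\mathcal V(Y)\to\lambda$ as $Y\to E$.

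(b) Suppose that, with the partial trace, the inputs of RIGA converge uniformly, $Y^\ell\to E$, and the limit reference is regular. Then there is a modified partial trace with which RIGA, from the same seed, converges to an input that generates the gate exactly, and
$$\mathcal V(Y^{\ell+1})\le\lambda\,\mathcal V(Y^\ell)\quad\text{for all large }\ell.$$

**Proof** (of Proposition 2 and Theorem 3). See Appendix D. □

The hypotheses of (b) follow from the conclusions of [1, Theorem 6]. In that setting, the asymptotic factor can therefore be made arbitrarily small without changing the horizon, the seed or the gain.

**Remark 2.** Proposition 2 also applies to the gradient estimator $\dot x=-Qg(t)g(t)^\top x$ of adaptive control. For a known continuous, periodic, persistently exciting regressor $g$, some constant gain matrix $Q$ gives any prescribed exponential rate.

## 5 Conclusions

The answer to Problem 1 is summarized in the following table.

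| Lyapunov function | Best contraction factor | Sharpness |
|---|---|---|
| One for all $R$ | $\lambda\ge\cos^2\frac{r\Theta}{d-r}$ when $\frac{r\Theta}{d-r}\le\frac\pi2$ | Theorem 2 |
| Adapted to a regular reference | Any local value in $(0,1)$, never $0$ | Equality in (5) |

The scope of these results is limited in three ways.

- They concern small errors and the continuous-time algorithm. They do not bound the number of steps needed to reach a fixed tolerance for one particular gate.
- The examples of Theorem 2 use pulsed inputs and gains. Sharpness is not proved for constant gains, nor for $\bar n$ much smaller than $n$.
- The function of Theorem 3 comes from a fixed point argument and, in part (b), depends on the limit of the original run. No efficient way of computing it is claimed.

## Appendix A. Proof of Proposition 1

Linearizing (2) at $E$ gives $D\varphi_R(E)=\Phi(T_f)$, where $\dot\Phi=-BQ\Phi$ and $\Phi(0)=I$. Thus $Q^{1/2}\Phi=\Psi Q^{1/2}$, and $\Psi$ is an invertible contraction. In a chart centered at $E$, one has $\mathcal V(z)=\frac12|Q^{1/2}z|^2+o(|z|^2)$. Both claims follow when $Q\succ0$.

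Suppose that $Q$ is singular. Both $\Phi$ and $\Psi$ fix $\ker Q$ pointwise, and the maps they induce on $\mathbb R^d/\ker Q$ are conjugate. Hence both have spectral radius one, and $\|\Psi(T_f)\|=1$.

It remains to show that $\lambda(R)=1$. Otherwise $\mathcal V\circ\varphi_R\le\lambda'\mathcal V$, with $\lambda'<1$, on a neighborhood of $E$. This neighborhood may be taken compact and invariant, because $\dot{\mathcal V}\le0$. The identity $\sum_k\tilde u_k^2=-K\dot{\mathcal V}$ and the Cauchy–Schwarz inequality give $|\varphi_R(Y)-Y|\le C'\sqrt{\mathcal V(Y)}$. The iterates of $Y$ tend to $E$, and summing along them gives
$$|Y-E|\le \frac{C'\sqrt{\mathcal V(Y)}}{1-\sqrt{\lambda'}}.$$
This forces $Q\succ0$, a contradiction. □

## Appendix B. Proof of Theorem 1

The feedback damps the error only inside a moving subspace. Lemma 1 bounds the contraction by the length of the path of this subspace. That length depends on $Q$, but Lemmas 2 and 3 bound its mean over $R$ independently of $Q$.

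### B.1 Auxiliary results

The *length* of a $C^1$ path of orthogonal projectors is $\frac12\int\|\dot P\|_1dt$. Write $P^\perp=I-P$.

The following weak-type inequality is classical [15, Theorem IV.8.2]. There is an absolute constant $C_0$ such that every compact quasinilpotent operator $\mathcal K$ on a Hilbert space, with $\mathcal K+\mathcal K^*$ of trace class, satisfies
$$s_k(\mathcal K)\le C_0\|\mathcal K+\mathcal K^*\|_1/k,\qquad k\ge1.\tag{6}$$

**Lemma 1.** Let $P(t)$, $t\in[0,T]$, be a $C^1$ path of orthogonal projectors of rank $r\geq1$ in $\mathbb R^D$, with length $L$. Let $A(t)\succeq0$ be continuous with $A=PAP$. Let $\dot\Psi=-A\Psi$ and $\Psi(0)=I$. Then:

(a) $\sum_{j=1}^{D-r}\arccos s_j(\Psi(T))\le L$.

(b) $s_j(I-\Psi(T))\le C_1(L+r)^2/j^2$ for all $j$, where $C_1$ is an absolute constant.

**Proof.** Let $J=\dot PP-P\dot P=\dot P(2P-I)$ be Kato's generator of parallel transport [16]. It is skew-symmetric and satisfies
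$$[J,P]=\dot P,\qquad PJP=P^\perp JP^\perp=0,\qquad\|J\|_1=\|\dot P\|_1.$$

(a) Let $V(0)$ be a $D\times(D-r)$ isometry onto the range of $P^\perp(0)$, and solve $\dot V=JV$. Then $V(t)$ is an isometry with $VV^\top=P^\perp$. Moreover $AV=0$, $\dot V=P\dot V$ and $\|\dot V\|_1=\frac12\|\dot P\|_1$.

Fix $0<\eta<1$, and put $M=\eta\Psi\Psi^\top$ and $W=V^\top MV$. Both matrices have their spectra in $(0,1)$. Since $\dot M=-AM-MA$ and $AV=0$,
$$\dot W=\dot V^\top MV+V^\top M\dot V.$$
Let $f(\mu)=\arccos\sqrt\mu$, so that $f'(\mu)=-\frac12(\mu-\mu^2)^{-1/2}$. Then
$$\frac d{dt}\operatorname{tr}f(W)=-\operatorname{tr}\big[(W-W^2)^{-1/2}V^\top MP\,\dot V\big].$$
Because $M^2\preceq M$,
$$V^\top MPMV=V^\top M^2V-W^2\preceq W-W^2.$$
Thus $(W-W^2)^{-1/2}V^\top MP$ is a contraction, and the derivative is at most $\|\dot V\|_1$. Integration gives $\operatorname{tr}f(W(T))\le(D-r)f(\eta)+L$.

By Cauchy interlacing, the $j$th largest eigenvalue of $W(T)$ is at most $s_j(\Psi(T))^2$. Since $f$ is decreasing, letting $\eta\to1$ proves (a).

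(b) Let $\Gamma(t,s)$ be the propagator of $J-A$. It is a contraction for $t\ge s$. Since $\dot P=[J-A,P]$, it satisfies $\Gamma(t,s)P(s)=P(t)\Gamma(t,s)$. Two applications of Duhamel's formula give
$$\Psi(T)=\Gamma(T,0)-\int_0^T\Gamma(T,t)J(t)\Gamma(t,0)\,dt+Z_A,$$
where
$$Z_A=\int_0^T\!\!\int_0^t\Gamma(T,t)J(t)\Gamma(t,s)J(s)\Psi(s)\,ds\,dt.$$
Multiply by $P^\perp(T)$ on the left and $P^\perp(0)$ on the right. The single integral vanishes, because $P^\perp JP^\perp=0$. The first term becomes $V(T)V(0)^\top$, which does not depend on $A$. Subtracting the same identity for $A=0$ gives
$$P^\perp(T)\big(\Psi(T)-I\big)P^\perp(0)=P^\perp(T)(Z_A-Z_0)P^\perp(0).\tag{7}$$

Since $J$ is normal, its polar decomposition gives $J=\beta\omega\beta$. Here $\beta=(J^\top J)^{1/4}$ is continuous, and $\omega$ is measurable with $\|\omega\|\le1$. Hence $Z_A=\mathcal A\mathcal K\mathcal B$ factors through $L^2([0,T],\mathbb R^D)$, with
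$$\mathcal Bx=\omega\beta\Psi x,\qquad(\mathcal Kh)(t)=\int_0^t\beta(t)\Gamma(t,s)\beta(s)h(s)\,ds,\qquad\mathcal Ah=\int_0^T\Gamma(T,t)\beta\omega h\,dt.$$
The squared Hilbert–Schmidt norms of $\mathcal A$ and $\mathcal B$ are at most $\int\operatorname{tr}\beta^2=2L$. So their $k$th singular values are at most $\sqrt{2L/k}$.

The operator $\mathcal K$ has a bounded Volterra kernel, so it is compact and quasinilpotent. If $\dot\xi=(J-A)\xi+\beta h$ and $\xi(0)=0$, then
$$\langle\mathcal Kh,h\rangle=\int_0^T\xi^\top\beta h\,dt\ge\tfrac12|\xi(T)|^2\ge0.$$
Thus $\mathcal K+\mathcal K^*$ is positive. Its kernel is continuous and equals $\beta^2$ on the diagonal, so its trace is $2L$ by Mercer's theorem. By (6),
$$s_{3k}(Z_A)\le s_k(\mathcal A)s_k(\mathcal K)s_k(\mathcal B)\le4C_0L^2/k^2.$$
The same bound holds for $Z_0$.

The left side of (7) differs from $\Psi(T)-I$ by a matrix of rank at most $2r$. Therefore $s_{6k+2r}(I-\Psi(T))\le8C_0L^2/k^2$. For $j\ge12r$, take $k=\lfloor(j-2r)/6\rfloor\ge j/24$. For $j<12r$, use $\|I-\Psi(T)\|\le2$. □

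**Lemma 2.** Let $\Xi(z)$ be a complex $D\times r$ polynomial matrix of rank $r$ at every point of the unit circle. Suppose that its $k$th column $\xi_k$ has degree at most $\nu_k$. Let $P(s)$ be the orthogonal projector onto the range of $\Xi(e^{\imath s})$. Then the loop $P$ has length at most $\pi\sum_k\nu_k$.

**Proof.** The proof is by induction on $\nu=\sum_k\nu_k$. For $\nu=0$ the loop is constant. Let $\nu\ge1$, and let $\Xi^\#$ be the polynomial matrix with rows $z^{\nu_k}\xi_k(1/\bar z)^\dagger$. On the circle,
$$\det(\Xi^\#\Xi)=z^\nu\det(\Xi^\dagger\Xi).$$
By the argument principle, this polynomial has a zero $a$ with $|a|<1$.

Replace each $\xi_k(z)$ by $(1+\bar az)^{\nu_k}\xi_k\big(\frac{z+a}{1+\bar az}\big)$. This reparametrizes the loop and preserves the degree bounds. The new values of $\Xi(0)$ and $\Xi^\#(0)$ are the old values at $a$. So one may assume $a=0$.

Let $\Xi_\infty=\Xi^\#(0)^\dagger$. Its $k$th column is the coefficient of $z^{\nu_k}$ in $\xi_k$. Since $\Xi_\infty^\dagger\Xi(0)$ is singular, there is $x\ne0$ such that $v=\Xi_\infty x$ satisfies $v^\dagger\Xi(0)=0$.

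Among the indices with $x_k\ne0$, choose one with largest $\nu_k$. Replace $\xi_k$ by $\sum_{x_j\ne0}x_jz^{\nu_k-\nu_j}\xi_j$. The loop, the degree bounds and the relation $v^\dagger\Xi(0)=0$ are preserved. The coefficient of $z^{\nu_k}$ in column $k$ is now $v$.

Let $\Pi$ be the orthogonal projector onto $\mathbb Cv$, with $\Pi=0$ if $v=0$. Then
$$\hat\Xi=(I-\Pi)\Xi+z^{-1}\Pi\,\Xi$$
is a polynomial matrix of rank $r$ on the circle. It obeys the same degree bounds, and its $k$th column has degree at most $\nu_k-1$. By induction, its loop $\hat P$ has length at most $\pi(\nu-1)$.

Finally, $P=e^{\imath s\Pi}\hat Pe^{-\imath s\Pi}$, so $\|\dot P\|_1\le\|\dot{\hat P}\|_1+\|[\Pi,\hat P]\|_1$. For $v\neq0$, the last term equals $2|\hat Pv|\,|\hat P^\perp v|/|v|^2\le1$. It adds at most $\pi$ to the length. □

**Lemma 3.** Let $\mathfrak L$, $r$ and $\Theta$ be as in Theorem 1. Let $\Lambda:\mathfrak u(n)\to\mathbb R^D$ be any injective linear map, and let $\mathcal P(X)$ be the orthogonal projector onto $\Lambda(X^\dagger\mathfrak LX)$. The length $L(R)$ of the path $t\mapsto\mathcal P(X_{\bar u}(t)R)$ satisfies $\int L(R)\,dR\le r\Theta$.

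**Proof.** The map $\mathcal P$ is smooth on $\mathrm U(n)$. Hence
$$\mathcal N(\sigma)=\frac12\int\Big\|\frac d{ds}\mathcal P(e^{s\sigma}R)\Big|_{s=0}\Big\|_1dR$$
is a seminorm on $\mathfrak u(n)$. It vanishes on $\imath I$. If $\mathfrak L$ is a Lie algebra, it also vanishes on $\mathfrak L$.

Let $\Pi$ be an orthogonal projector in $\mathbb C^n$, and let $\sigma_1,\dots,\sigma_r$ be a basis of $\mathfrak L$. The vectors $\Lambda(R^\dagger e^{\imath s\Pi}\sigma_ke^{-\imath s\Pi}R)$ are independent for every $s$, and are trigonometric polynomials of degree at most one. After multiplication by $e^{\imath s}$, Lemma 2 applies with $\nu_k=2$. Complexification does not change trace norms. So the loop $s\mapsto\mathcal P(e^{-\imath s\Pi}R)$ has length at most $2\pi r$ for every $R$.

By invariance of the Haar measure, the mean length of this loop is $2\pi\mathcal N(-\imath\Pi)$. Thus $\mathcal N(-\imath\Pi)\le r$.

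A Hermitian matrix with eigenvalues $h_1\le\dots\le h_n$ can be written $H=h_1I+\sum_j(h_{j+1}-h_j)\Pi_j$ with orthogonal projectors $\Pi_j$. Therefore $\mathcal N(-\imath H)\le r\operatorname{spr}(H)$.

For each $t$, the matrix $X_{\bar u}(t)R$ is Haar distributed. By Fubini's theorem,
$$\int L(R)\,dR=\int_0^{T_f}\mathcal N\Big(S_0+\sum_k\bar u_k(t)S_k\Big)dt\le r\Theta.\qquad\square$$

### B.2 Proof of Theorem 1

The map $\sigma\mapsto Q^{1/2}(\sigma E)$ need not be injective. For $\varepsilon>0$, define instead
$$\Lambda_\varepsilon\sigma=\big(Q^{1/2}(\sigma E),\,\varepsilon\sigma\big)\in\mathbb R^d\oplus\mathfrak u(n)\cong\mathbb R^D,\qquad D=d+n^2.$$
Let $L_\varepsilon(R)$ be the length in Lemma 3. Put $L_*(R)=\liminf L_\varepsilon(R)$ along a fixed sequence $\varepsilon\to0$. By Fatou's lemma,
$$\int L_*(R)\,dR\le r\Theta.\tag{8}$$

Apply Lemma 1 to $A_\varepsilon=K\sum_k(\Lambda_\varepsilon\tilde S_k)(\Lambda_\varepsilon\tilde S_k)^\top$, whose range lies in $\Lambda_\varepsilon(\bar X^\dagger\mathfrak L\bar X)$. As $\varepsilon\to0$, the propagator at time $T_f$ tends to $\Psi\oplus I_{n^2}$, where $\Psi=\Psi(T_f)$ is given by (3).

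The $D-r$ largest singular values of this limit are $n^2$ ones and the $d-r$ largest singular values of $\Psi$. Lemma 1(a) thus gives
$$(d-r)\arccos\|\Psi\|\le L_*(R).$$
With Proposition 1 and (8), this proves part (a).

Similarly, Lemma 1(b) gives $s_j(I-\Psi)\le C_1(L_*+r)^2/j^2$. Every eigenvalue $\mu$ of $\Psi$ satisfies $|1-\mu|\ge1-\rho(R)$. Hence
$$(1-\rho(R))^d\le|\det(I-\Psi)|\le\frac{C_1^d(L_*+r)^{2d}}{(d!)^2}.$$
Since $d!\ge(d/e)^d$, one gets $\sqrt{1-\rho(R)}\le e\sqrt{C_1}\,(L_*+r)/d$. Integration and (8) prove part (b). □

### B.3 Proof of Corollary 1

By Markov's inequality, $1-\rho(R)\le4C^2r^2(1+\Theta)^2/d^2$ on a set of measure at least $1/2$. If $\rho$ is constant, this holds everywhere. Fix such an $R$ and use the substitution of Remark 1.

Take $X_{goal}=X_{\bar u}(T_f)Re^{-\varepsilon\sigma}R^\dagger$ with $\sigma\in\mathfrak u(n)$, so that $Y^0=e^{\varepsilon\sigma}E$. For fixed $\ell$, the inputs and references of the first $\ell$ steps are within $O(\varepsilon)$ of $\bar u$ and $X_{\bar u}R$. Therefore
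$$Y^\ell=E+\varepsilon\,D\varphi_R(E)^\ell(\sigma E)+o(\varepsilon).$$
Every tangent vector has the form $\sigma E$. So $\sigma$ can be chosen such that, as $\varepsilon\to0$,
$$\frac{\mathcal V(Y^\ell)}{\mathcal V(Y^0)}\to\|\Psi^\ell\|^2\ge\rho(R)^{2\ell}\ge1-2\ell(1-\rho(R)).$$
If this limit is at most $1/2$, then $4\ell(1-\rho(R))\ge1$. □

## Appendix C. Proof of Theorem 2

In all three cases, (3) is orthogonally equivalent, up to a constant factor in $K$, to $\dot\Psi=-K(t)P(t)\Psi$. Here $P(t)$ is the orthogonal projector onto $\bar X(t)^\dagger\mathfrak L\bar X(t)$. The equation acts on $\mathfrak u(n)$ in (b) and (c). In (a) it acts on $\mathfrak{su}(2)$, because $\sigma\mapsto\sigma E$ is a multiple of an isometry from $\mathfrak{su}(2)$ onto $T_E\mathcal M$. A change of $R$ conjugates the equation by an orthogonal map, so one may take $R=I$.

A narrow pulse of $\bar u$ approximates left multiplication of $\bar X$ by any chosen element of $\exp\mathfrak L$. This multiplication leaves $P$ unchanged. A narrow bump of $K$ with integral $\kappa$ at time $t_j$ approximates $e^{-\kappa P(t_j)}$. Let the widths tend to zero, and then let $\kappa\to\infty$. It therefore suffices to bound the norm of a product
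$$P^\perp(t_p)\cdots P^\perp(t_1)P^\perp(t_0)\tag{9}$$
along a reference with finitely many instantaneous pulses.

**(a)** The direction of $\tilde S_1$ moves at unit speed on a great circle. The pulse $e^{-\imath\pi\sigma_x/4}$, applied at time $\theta=T_f/2$, turns its velocity through a right angle. In a suitable orthonormal basis, the directions at times $0,\theta,2\theta$ are
$$\cos\theta\,e_1-\sin\theta\,e_2,\qquad e_1,\qquad\cos\theta\,e_1+\sin\theta\,e_3.$$
For these three times, (9) equals
$$e_2\big(P^\perp(0)e_2\big)^\top+\big(P^\perp(2\theta)e_3\big)e_3^\top.$$
Each term has norm $\cos\theta$. The two left vectors are orthogonal, and so are the two right vectors. Hence the product has norm $\cos\theta$.

**(b)** The construction uses the standard mutually unbiased bases [17]. The Weyl operators, indexed by $\mathbb F_n^2$, form an orthogonal basis of the $n\times n$ matrices. For each of the $n+1$ lines $l$ through the origin, let $\mathfrak L_l$ be the anti-Hermitian part of the span of the operators indexed by $l$. These spaces span $\mathfrak u(n)$, their projectors commute, and one of them is $\mathfrak L$.

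Conjugation by the Fourier transform $\mathsf F$ permutes these spaces and moves $\mathfrak L$. Conjugation by $\Delta=\operatorname{diag}(e^{2\pi\imath k^2/n})$ fixes $\mathfrak L$ and permutes the other $n$ spaces cyclically.

At times $t_j=j\pi/2$, pulses produce $X_0=I$ and $X_{j+1}=\mathsf F\Delta^{b_j}X_j$, with arbitrary integers $b_j$. By the choice of $b_j$, the space $X_{j+1}^\dagger\mathfrak LX_{j+1}$ can be any $\mathfrak L_l$ other than $X_j^\dagger\mathfrak LX_j$. So all $n+1$ spaces can be visited at $t_0,\dots,t_n$. The product (9) is then zero.

**(c)** Here $\operatorname{spr}(H_0)=1$, and all entries of $H_0$ have modulus $1/(2\sqrt n)$. Divide $[0,T_f]$ into $p$ intervals of length $\theta=T_f/p$. Given diagonal unitaries $\Delta_1,\dots,\Delta_p$, pulses give $\bar X=\Delta_jU$ on the $j$th interval. The function $U$ is continuous, with $U(0)=I$ and $\dot U=-\imath\Delta_j^\dagger H_0\Delta_jU$.

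Let $\Pi$ extract the diagonal part, and put $\mathcal T_j\zeta=\Pi[-\imath\Delta_j^\dagger H_0\Delta_j,\zeta]$ for $\zeta\in\mathfrak u(n)$. Choose all entries of the $\Delta_j$ independently and uniformly on the circle. Then
$$|(\mathcal T_j\zeta)_{kk}|=n^{-1/2}\Big|\operatorname{Re}\sum_{l\ne k}\omega_{jkl}\zeta_{lk}\Big|,$$
where, for fixed $k$, the $\omega_{jkl}$ are independent uniform phases.

For fixed $k$, the $p$ vectors $\sqrt2(\omega_{jkl})_{l\ne k}\in\mathbb R^{2n-2}$ are independent, centered and isotropic. Their subgaussian norms are bounded by an absolute constant. By [18, Theorem 4.6.1], the matrix with these rows has all singular values within $O(\sqrt n)$ of $\sqrt p$, with probability at least $1-2e^{-n}$. For $p=C_2n$, with a large absolute integer $C_2$, they then lie in $[\sqrt{p/2},\sqrt{2p}]$.

Since $2ne^{-n}<1$, one choice of the $\Delta_j$ works for all $k$. With $b=\sqrt{C_2}/2$, it gives
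$$b\,|\zeta-\Pi\zeta|\le\Big(\sum_j|\mathcal T_j\zeta|^2\Big)^{1/2}\le2b\,|\zeta|\qquad\text{for all }\zeta\in\mathfrak u(n).\tag{10}$$

Let $t_j=j\theta$ and $O_j\zeta=\Pi\big(U(t_j)\zeta U(t_j)^\dagger\big)$, so that $P(t_j)=O_j^*O_j$. Given $z$, put $z_0=P^\perp(0)z$ and $z_j=P^\perp(t_j)z_{j-1}$. Then $O_jz_j=0$, and
$$\mathcal D:=|z_0|^2-|z_p|^2=\sum_{j=1}^p|z_j-z_{j-1}|^2=\sum_{j=1}^p|(O_j-O_{j-1})z_{j-1}|^2.$$
One has $|z_j-z_0|\le\sqrt{p\mathcal D}$ and $\|O_j-O_{j-1}\|\le\theta$. Hence
$$\Sigma:=\Big(\sum_{j=1}^p|(O_j-O_{j-1})z_0|^2\Big)^{1/2}\le(1+T_f)\sqrt{\mathcal D}.$$

Now put $\zeta=Uz_0U^\dagger$, so that $|\dot\zeta|\le|z_0|$. The vector $(O_j-O_{j-1})z_0$ is the integral of $\mathcal T_j\zeta$ over the $j$th interval. It differs from $\theta\mathcal T_jz_0$ by at most $\theta\int_0^{T_f}|\mathcal T_j\dot\zeta|\,dt$. Since $\Pi z_0=0$, Minkowski's inequality and (10) give
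$$\Sigma\ge\theta b(1-2T_f)|z_0|.$$
For $T_f\le1/4$, the two estimates give $\sqrt{\mathcal D}\ge\frac25\theta b|z_0|$. So the squared norm of (9) is at most $1-T_f^2/(25C_2n^2)$. After approximation by continuous inputs and gains, one may take $c=1/(26C_2)$. □

## Appendix D. Proof of Theorem 3

### D.1 Proof of Proposition 2

For $Q\succ0$, the claim is equivalent to $\Phi(T_f)^\top Q\Phi(T_f)=\lambda Q$, with $\Phi$ as in Appendix A. This equation is invariant under linear changes of coordinates. So one may assume $\int_0^{T_f}B\,dt=I$.

Put $\tau=\frac d2\log(1/\lambda)$, and let $\mathcal C$ be the compact convex set $\{Q\succeq0:\operatorname{tr}Q=\tau\}$. On $\mathcal C$ define the continuous map
$$\mathcal E(Q)=-\tfrac12\log\big(\Psi(T_f)^\top\Psi(T_f)\big).$$
It has three properties:

1. $\mathcal E(Q)\succeq0$, because $\Psi$ is a contraction.
2. $\operatorname{tr}\mathcal E(Q)=\tau$, by Liouville's formula.
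3. $\mathcal E(Q)$ vanishes on $\ker Q$, because $\Psi$ and $\Psi^\top$ fix that space pointwise.

Send $Q$ to the point of $\mathcal C$ nearest to $Q-\mathcal E(Q)$ in the Frobenius norm. By Brouwer's theorem this map has a fixed point $Q$. There, $\operatorname{tr}[\mathcal E(Q)(Q'-Q)]\ge0$ for all $Q'\in\mathcal C$. So the range of $Q$ lies in the eigenspace of the smallest eigenvalue of $\mathcal E(Q)$.

If $Q$ were singular, that eigenvalue would be zero by properties 1 and 3. Then $\mathcal E(Q)$ would vanish on both the range and the kernel of $Q$, contradicting property 2. Hence $Q\succ0$ and $\mathcal E(Q)=(\tau/d)I$, which is the claim. □

### D.2 Proof of part (a)

Take $Q$ from Proposition 2. By the Morse lemma, a small ball around $E$ has coordinates $z$ in which the partial trace is $|z|^2$. Let $q(z)$ be the quadratic form whose Hessian at $E$ is $Q$. The function $\gamma(z)=\log(q(z)/|z|^2)$ is bounded and homogeneous of degree zero.

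Choose a smooth $\chi:\mathbb R\to[0,1]$ that equals one near $-\infty$, vanishes on $[0,\infty)$, and satisfies $|\chi'|\max|\gamma|\le1$. For small $\varepsilon>0$, define
$$\mathcal V_\varepsilon(z)=|z|^2\exp\big[\gamma(z)\,\chi\big(\log(|z|/\varepsilon)\big)\big].$$
This function equals $q$ near zero and $|z|^2$ for $|z|\ge\varepsilon$. Extend it to $\mathcal M$ by the partial trace. It has no new critical point, because
$$z\cdot\nabla\mathcal V_\varepsilon=(2+\gamma\chi')\mathcal V_\varepsilon\ge\mathcal V_\varepsilon.\tag{11}$$
Its Hessian at $E$ is $Q$, and $\Phi(T_f)^\top Q\Phi(T_f)=\lambda Q$ gives the stated limit. □

### D.3 Proof of part (b)

Let $u^\infty$ be the limit input of the original run. Construct $\mathcal V_\varepsilon$ as above for the limit reference and the factor $\lambda/2$. Below, $c'$ and $C'$ denote positive constants independent of $\varepsilon$.

Since $\mathcal V_\varepsilon(z)=\varepsilon^2\mathcal V_1(z/\varepsilon)$, the second derivatives of $\mathcal V_\varepsilon$ are bounded uniformly in $\varepsilon$. By the definition and (11),
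$$c'|z|^2\le\mathcal V_\varepsilon\le C'|z|^2,\qquad|\nabla\mathcal V_\varepsilon|\ge c'|z|.$$
Also by (11), the balls of radius at least $\varepsilon$ are sublevel sets of $\mathcal V_\varepsilon$. They are therefore forward invariant under (2).

*A uniform contraction.* Consider a step with $|z(0)|\le\varepsilon$ whose reference input is uniformly within $\eta$ of $u^\infty$. Let $f_k(t)$ represent $\tilde S_k(t)Y(t)$ in the chart. For small fixed $\eta$ and all small $\varepsilon$, regularity gives $\int K\sum_kf_kf_k^\top dt\succeq c'I$. The decrease of $\mathcal V_\varepsilon$ in the step is
$$\mathcal D=\int_0^{T_f}K\sum_k\big(\nabla\mathcal V_\varepsilon(z(t))\cdot f_k(t)\big)^2dt.$$
By Cauchy–Schwarz, $|z(t)-z(0)|\le C'\sqrt{\mathcal D}$. As the gradient is uniformly Lipschitz,
$$\sqrt{\mathcal D}\ge c'|\nabla\mathcal V_\varepsilon(z(0))|-C'\sqrt{\mathcal D}.$$
So the step multiplies $\mathcal V_\varepsilon$ by at most some $\theta<1$ independent of $\varepsilon$. It changes the input by at most $C'\sqrt{\mathcal V_\varepsilon(z(0))}$ in the uniform norm.

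*Comparison of the two runs.* If $Y^0=E$, there is nothing to prove. Otherwise the error of the original run tends to the equilibrium $E$ without reaching it. Let $\ell_\varepsilon$ be the step in which it first reaches $|z|=\varepsilon$. Then $\ell_\varepsilon\to\infty$ as $\varepsilon\to0$.

The run with $\mathcal V_\varepsilon$ coincides with the original one until that instant, and then remains in $|z|\le\varepsilon$. Its error, and hence its feedback, is $o(1)$ throughout step $\ell_\varepsilon$. So its input after that step is $u^\infty+o(1)$.

For small $\varepsilon$, the uniform contraction now applies to all later steps by induction, since their corrections sum to at most $C'\varepsilon/(1-\sqrt\theta)$. Thus $Y^\ell\to E$, and the inputs converge uniformly to an exact solution $u^\infty_\varepsilon=u^\infty+o(1)$.

*The rate.* For fixed $\varepsilon$, the step maps converge in $C^1$ near $E$. Hence the upper limit of $\mathcal V_\varepsilon(Y^{\ell+1})/\mathcal V_\varepsilon(Y^\ell)$ is at most $\|\Psi(T_f)\|^2$, computed with $Q$ along the reference of $u_\varepsilon^\infty$. This number tends to $\lambda/2$ as $\varepsilon\to0$, so it is less than $\lambda$ for small $\varepsilon$. □
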